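# GLOBAL CONVERGENCE OF AN ACTIVE SET SQP-FILTER METHOD: COUNTEREXAMPLES AND A SHORT PROOF FOR A CORRECTED ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Yuan and An state that, under four assumptions, every accumulation point of their active set SQP-filter algorithm is a KKT point. We show that this is false, even for a linear program in three variables. We then make four changes to the line search and filter update, and give a short, self-contained proof that every accumulation point of an infinite run of the corrected algorithm is a KKT point. The assumptions are the original ones: smooth data, bounded iterates, bounded and uniformly positive definite Hessian approximations, and a constraint qualification of Mangasarian–Fromovitz type. Examples show that none of the four changes can simply be omitted.

*2020 Mathematics Subject Classification.* 90C30, 90C55.

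*Key words and phrases.* Filter method, sequential quadratic programming, active set, global convergence, counterexample.

## 1. Introduction

This note concerns the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\quad i=1,\dots,m,
$$

with $f,c_i:\mathbb R^n\to\mathbb R$ of class $C^2$. A feasible point $x$ is a Karush–Kuhn–Tucker (KKT) point if $\nabla f(x)=\sum_i\lambda^{(i)}\nabla c_i(x)$ for some $\lambda\ge0$ with $\lambda^{(i)}c_i(x)=0$ for all $i$.

Sequential quadratic programming (SQP) obtains search directions from quadratic models of (P). Liu [7] keeps only an estimated active set of constraints in each model and chooses step lengths with a penalty function. Su, Yuan and An [9] replace the penalty function by the filter of Fletcher and Leyffer [1]. Their main result, [9, Theorem 4.5], asserts that under assumptions A1–A4 below, every accumulation point of an infinite run of their Algorithm A is a KKT point.

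This is more than the usual filter analysis provides. The stationarity results of Fletcher, Leyffer and Toint [2], Wächter and Biegler [10], and recently Xu and Shames [12] concern at least one accumulation point. The closest results on all accumulation points that we know are those of Gonzaga, Karas and Vanti [3], who enlarge the filter, and Karas, Oening and Ribeiro [5], who slant it. Both use separate feasibility and optimality phases. Filter methods without a restoration phase are developed in [4, 8], and a streamlined analysis of the related funnel method is given in [6].

**Theorem 4.5 of [9] is false as stated, so it has no proof, simpler or otherwise.** We prove its full conclusion, under the same assumptions, for a corrected Algorithm B. The correction keeps the subproblem, the active set rule, the filter test and the arbitrary starting point. It still solves one quadratic program per iteration and estimates no penalty parameter.

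The proof uses only compactness, Taylor's formula and the optimality conditions of a convex quadratic program. None of the lemmas that [9] imports from [2, 7] is assumed. We sum one descent inequality between consecutive filter entries. This avoids a separate proof of feasibility, a normal–tangential decomposition and a restoration algorithm. When the filter grows indefinitely, it also avoids any lower bound on the step lengths. The other analyses cited above treat different algorithms under different hypotheses, and several allow inconsistent subproblems, which neither [9] nor this note treats.

Section 2 recalls the filter and Section 3 states the two algorithms. Section 4 proves convergence of Algorithm B, and Section 5 gives the counterexamples to Algorithm A.

## 2. The filter

Fix $0<\gamma<\beta<1$ and $\sigma\in\mathbb R$. Following [9], put

$$
h(x)=\max\{0,-c_1(x),\dots,-c_m(x)\},\qquad p(x)=f(x)+\sigma h(x).
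$$

A filter is a finite set $F\subset\mathbb R^n$. A point $x$ is *acceptable* to $F$ if, for every $y\in F$,

$$
h(x)\le\beta h(y)\quad\text{or}\quad p(x)\le p(y)-\gamma h(y). \tag{1}
$$

Deleting dominated entries as in [9, (6)] does not change the set of acceptable points, so we keep all entries.

The first conclusion of the next lemma is the standard filter argument of [2]. The second bounds the rise of the objective by a geometric series. We recall that idea, and its use to reach all accumulation points, from [3, 5]. Here it takes the form of a backward induction.

**Lemma 2.1.** *Let $(\eta_j,\pi_j)$ be a bounded sequence with $\eta_j\ge0$, and let $L\ge0$. Suppose that $\pi_{j+1}\le\pi_j+L\eta_j$ for all $j$, and that*

$$
\eta_j\le\beta\eta_i\quad\text{or}\quad\pi_j\le\pi_i-\gamma\eta_i\qquad\text{whenever }i<j. \tag{2}
$$

*Then $\eta_j\to0$ and $\{\pi_j\}$ converges.*

*Proof.* Let a subsequence converge to $(\eta,\pi)$. Applying (2) to its consecutive terms gives $\eta\le\beta\eta$ or $\pi\le\pi-\gamma\eta$, so $\eta=0$. Hence $\eta_j\to0$.

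Put $\mu=L/(1-\beta)$ and fix $N$. We claim that for each $i\le N$ there is $j\in[i,N]$ with

$$
\pi_j\le\pi_i\quad\text{and}\quad\pi_N\le\pi_j+\mu\eta_j.
$$

For $i=N$ take $j=N$. Suppose $j$ works for $i+1$. If $\pi_j\le\pi_i$, it works for $i$ too. Otherwise (2) gives $\eta_j\le\beta\eta_i$, so

$$
\pi_N\le\pi_{i+1}+\mu\beta\eta_i\le\pi_i+\mu\eta_i,
$$

and $i$ itself works. Thus $\pi_N\le\pi_i+\mu\sup_{j\ge i}\eta_j$ for all $N\ge i$, which gives $\limsup\pi_j\le\liminf\pi_j$. □

## 3. The active set SQP-filter algorithm and its correction

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $h_k=h(x_k)$. For $z_k=(x_k,\lambda_k)$ with $\lambda_k\ge0$, let

$$
I(z_k,\epsilon)=\{i:c_i(x_k)\le\lambda_k^{(i)}+\epsilon\},\qquad I_k=I(z_k,\epsilon_k),\qquad\epsilon_k=2^{-k}\epsilon_0>0.
$$

In particular, $c_i(x_k)>0$ for $i\notin I_k$. Given a symmetric positive definite matrix $B_k$, let $d_k$ (called $d_k'$ in [9]) solve

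$$
\min\ g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad c_i(x_k)+\nabla c_i(x_k)^Td\ge0,\quad i\in I_k. \tag{3}
$$

Let $\lambda_{k+1}\ge0$ be a multiplier of (3), extended by zero outside $I_k$. Then

$$
g_k+B_kd_k=\sum_i\lambda_{k+1}^{(i)}\nabla c_i(x_k),\qquad
\lambda_{k+1}^{(i)}\bigl(c_i(x_k)+\nabla c_i(x_k)^Td_k\bigr)=0\quad\text{for all }i. \tag{4}
$$

The omitted constraints enter through a ratio test:

$$
\delta_k=\min\Bigl(\{1\}\cup\Bigl\{\frac{-c_i(x_k)}{\nabla c_i(x_k)^Td_k}: i\notin I_k,\ \nabla c_i(x_k)^Td_k<0\Bigr\}\Bigr).
$$

**Algorithm A** ([9]). Solve (3), and stop if $\|d_k\|\le\epsilon$. Otherwise let $x_{k+1}=x_k+td_k$ for the first $t\in\{\delta_k,\delta_k/2,\dots\}$ giving an acceptable point. If $g_k^Td_k>-\frac{\delta_k}{2}d_k^TB_kd_k$, add $x_{k+1}$ to the filter. Choose $B_{k+1}$ and repeat.

The corrected algorithm also stores $y$, the latest iterate that the filter accepted.

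**Algorithm B**

*Step 0.* Choose $x_0$, $\lambda_0\ge0$, $B_0$, $\epsilon\ge0$, $\epsilon_0>0$ and $\underline\delta\in(0,1]$. Set $F=\emptyset$, $y=x_0$ and $k=0$.

*Step 1.* Solve (3). Stop if $\|d_k\|\le\epsilon$.

*Step 2.* Set $t=\max\{\delta_k,\underline\delta\}$. If $g_k^Td_k>-\frac t2d_k^TB_kd_k$, call $k$ an *$h$-iteration* and replace $F$ by $F\cup\{y\}$. Otherwise call $k$ an *$f$-iteration*.

*Step 3.* Halve $t$ as often as needed for $x=x_k+td_k$ to satisfy both conditions:

- (a) $x$ is acceptable to $F$, or $h(x)\le(1-\gamma t)h_k$;
- (b) if $k$ is an $f$-iteration, then $f(x)\le f_k+\gamma t\,g_k^Td_k$.

*Step 4.* Set $t_k=t$ and $x_{k+1}=x$. If $x$ is acceptable to $F$, set $y=x$. Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

The four changes are the Armijo test (b), the floor $\underline\delta$ on the first trial step, the entry of $y$ instead of $x_{k+1}$, and the second alternative in (a). Requiring sufficient decrease at $f$-iterations, and entering the point being left, are standard devices [2, 10]. An Armijo test on $h$ is familiar from restoration phases; see [6].

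Let $y_j=x_{k_j}$, with $k_1<k_2<\cdots$, be the iterates that enter the filter in Algorithm B. Put $K_j=\{k:k_j\le k<k_{j+1}\}$, where $k_{j+1}=\infty$ if $y_j$ is the last entry.

**Lemma 3.1.** *Each $y_j$ is acceptable to $\{y_1,\dots,y_{j-1}\}$. Every $h$-iteration lies in some $K_j$. The set $H_j$ of $h$-iterations in $K_j$ is nonempty, and*

$$
h_k\le h(y_j)\quad(k\in H_j),\qquad\sum_{k\in H_j}\gamma t_kh_k\le h(y_j). \tag{5}
$$

*Proof.* Only the current $y$ can enter the filter, and $y$ is replaced only by an acceptable point. This gives the first assertion. At every $h$-iteration the current $y$ is placed in $F$. So $H_j$ consists exactly of the $h$-iterations begun with $y=y_j$, and there is at least one.

If iteration $l$ begins with $y=y_j$, then steps $k_j,\dots,l-1$ all used the second alternative in (a). Hence

$$
h_l+\sum_{k_j\le k<l}\gamma t_kh_k\le h(y_j).
$$

Since $\gamma t_l\le1$, both inequalities in (5) follow. □

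## 4. Global convergence

The following are the assumptions of [9]. We write $\bar\epsilon$ for the scalar in A4 to distinguish it from the stopping tolerance.

**A1.** The functions $f,c_1,\dots,c_m$ are of class $C^2$.

**A2.** For some $0<a\le b$, we have $a\|d\|^2\le d^TB_kd\le b\|d\|^2$ for all $d$ and $k$.

**A3.** The iterates and trial points stay in a compact set.

**A4.** Whenever $x_k\to x^*$ along an infinite index set $K$, some vector $v$ satisfies $\nabla c_i(x^*)^Tv>0$ for all $i$ that lie in $I(z_k,\bar\epsilon)$ for infinitely many $k\in K$. Here $\bar\epsilon>0$.

As in [9, Theorem 4.5], an infinite run presupposes that the subproblems encountered are feasible.

**Lemma 4.1.** *In an infinite run of Algorithm B satisfying A1–A4, the sequences $\{d_k\}$ and $\{\lambda_k\}$ are bounded. If $x_k\to x^*$ and $d_k\to0$ along a subsequence, then $x^*$ is a KKT point.*

*Proof.* We use the classical bound on multipliers by a Slater point. Suppose $\|d_k\|+\|\lambda_{k+1}\|\to\infty$ along a subsequence. Thin it so that $x_k$ converges and $I_k=I$ is constant. Since eventually $\epsilon_k\le\bar\epsilon$, A4 applies to all of $I$. After scaling $v$, we have $c_i(x_k)+\nabla c_i(x_k)^Tv\ge1$ for $i\in I$ and large $k$ in the subsequence. By (4) and A2,

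$$
\|\lambda_{k+1}\|_1\le\sum_i\lambda_{k+1}^{(i)}\bigl(c_i(x_k)+\nabla c_i(x_k)^Tv\bigr)
=(g_k+B_kd_k)^T(v-d_k)\le O(1+\|d_k\|)-a\|d_k\|^2.
$$

This bounds both $d_k$ and $\lambda_{k+1}$, a contradiction.

For the second assertion, $c_i(x_k)\ge-\|\nabla c_i(x_k)\|\,\|d_k\|$ for every $i$, so $x^*$ is feasible. Now pass to the limit in (4) along a further subsequence on which $\lambda_{k+1}$ converges. □

It follows that there is $M>0$ such that, for all $k$ and all $t\in[0,1]$,

$$
g_k^Td_k\le-d_k^TB_kd_k+Mh_k, \tag{6}
$$

$$
f(x_k+td_k)\le f_k+t\,g_k^Td_k+Mt^2\|d_k\|^2, \tag{7}
$$

$$
h(x_k+td_k)\le\max\{(1-t)h_k+Mt^2,\ Mt\}. \tag{8}
$$

Indeed, (4) gives $g_k^Td_k+d_k^TB_kd_k=-\sum_i\lambda_{k+1}^{(i)}c_i(x_k)$, which yields (6). Taylor's formula gives (7). It also gives (8), because $c_i(x_k)+t\nabla c_i(x_k)^Td_k\ge(1-t)c_i(x_k)$ for $i\in I_k$, while $c_i(x_k)>0$ for $i\notin I_k$. For finitely many iterations, such an $M$ exists without Lemma 4.1.

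Put $\kappa=a\underline\delta/2$. The test in Step 2, together with (6), gives

$$
g_k^Td_k\le-\kappa\|d_k\|^2\ \text{ at $f$-iterations},\qquad
a\|d_k\|^2<2Mh_k\ \text{ at $h$-iterations}. \tag{9}
$$

In particular, (5) and (9) show that every filter entry has $h(y_j)>0$.

**Lemma 4.2.** *Under A1–A4, Step 3 of Algorithm B always terminates. In an infinite run with finitely many filter entries, $\inf_kt_k>0$.*

*Proof.* For the current filter, let $\tau=\min(\{\kappa\}\cup\{\beta h(w):w\in F\})>0$. Suppose $0<t\le1$ and $Mt\le(1-\gamma)\tau$. Then (7) and (9) give (b). Also

$$
(1-t)h_k+Mt^2\le(1-\gamma t)\max\{h_k,\tau\},
$$

so (8) gives $h(x_k+td_k)\le\max\{(1-\gamma t)h_k,\tau\}$. Every point with $h\le\tau$ is acceptable, so (a) holds. Therefore Step 3 ends with $t_k\ge\min\{\underline\delta,(1-\gamma)\tau/(2M)\}$. If there are finitely many entries, $\tau$ takes finitely many values. □

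**Theorem 4.3.** *Suppose Algorithm B generates an infinite sequence $\{x_k\}$ and A1–A4 hold. Then every accumulation point of $\{x_k\}$ is a KKT point of (P). Moreover, $\liminf\|d_k\|=0$, so no such infinite run occurs when $\epsilon>0$.*

*Proof.* Let $e_k=\gamma t_kh_k$ at $h$-iterations and $e_k=0$ at $f$-iterations. For some constant $C$,

$$
\gamma\kappa\,t_k\|d_k\|^2\le f_k-f_{k+1}+Ce_k. \tag{10}
$$

At $f$-iterations this follows from (b) and (9). At $h$-iterations, (6) and (7) give $f_{k+1}-f_k\le Mt_k(h_k+\|d_k\|^2)$, and (9) bounds $\|d_k\|^2$ by $2Mh_k/a$.

*Case I: finitely many points enter the filter.* By Lemma 3.1, $\sum e_k<\infty$. Since $\{f_k\}$ is bounded, (10) gives $\sum t_k\|d_k\|^2<\infty$. Lemma 4.2 then gives $d_k\to0$, and Lemma 4.1 applies.

*Case II: infinitely many points enter the filter.* Put $s_j=\sum_{k\in K_j}t_k\|d_k\|^2$. Summing (10) over $K_j$ and using (5), we obtain

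$$
0\le\gamma\kappa s_j\le f(y_j)-f(y_{j+1})+Ch(y_j). \tag{11}
$$

By (1), either $p(y_{j+1})\le p(y_j)$ or $h(y_{j+1})\le h(y_j)$. With (11), both alternatives imply

$$
p(y_{j+1})\le p(y_j)+(C+|\sigma|)h(y_j).
$$

Thus Lemma 2.1 applies to $(h(y_j),p(y_j))$. It shows that $h(y_j)\to0$ and that $f(y_j)=p(y_j)-\sigma h(y_j)$ converges. By (11), $s_j\to0$.

Let $x^*$ be an accumulation point and let $r>0$. For all large $j$ we have $s_j+s_{j+1}\le r^2$. By (5) and (9), we also have $\|d_l\|\le r$ for $l$ in the nonempty set $H_{j+1}$. Choose such a $j$, as large as we please, for which some $k\in K_j$ has $\|x_k-x^*\|\le r$. Let $l\ge k$ be the first index with $\|d_l\|\le r$. Then $l\in K_j\cup K_{j+1}$, and

$$
\|x_l-x_k\|\le\sum_{k\le i<l}t_i\|d_i\|\le\frac{s_j+s_{j+1}}{r}\le r.
$$

Letting $r\to0$ produces a subsequence with $x_l\to x^*$ and $d_l\to0$. By Lemma 4.1, $x^*$ is a KKT point. □

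## 5. Some counterexamples

We now run Algorithm A with $\lambda_0=0$, $\epsilon_0=1/2$ and any tolerance $0\le\epsilon\le1/2$. The initial filter is not specified in [9], and it may be either $\emptyset$ or $\{x_0\}$ here. In each example A1–A3 are immediate, and A4 holds with $v=(1,\dots,1)^T$. Each of the first three examples refutes [9, Theorem 4.5].

**Example 5.1** (no sufficient decrease). Let $f(x)=x^2$ and $c_1(x)=x+3$. Put

$$
r_k=1+2^{-k},\qquad x_0=2,\qquad B_k=\frac{2r_k}{r_k+r_{k+1}}\in[1,2].
$$

If $x_k=(-1)^kr_k$ and $\lambda_k=0$, then $I_k=\emptyset$, $\lambda_{k+1}=0$, $d_k=(-1)^{k+1}(r_k+r_{k+1})$ and $\delta_k=1$. The trial point $(-1)^{k+1}r_{k+1}$ is feasible and is therefore accepted. It even satisfies both inequalities in (1) against every earlier iterate.

The accumulation points are $\pm1$. At both, the constraint is inactive and $f'\ne0$. Case II of the proof in [9] uses a sufficient decrease that Algorithm A does not enforce.

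**Example 5.2** (the ratio test jams). This is zigzagging of the classical kind; compare [11]. Consider the linear program

$$
\min\ \xi_3\quad\text{s.t.}\quad\xi_1\ge0,\quad\xi_2\ge0,\quad\xi_3+1\ge0,
$$

starting from $x_0=(1,0,1)$. For even $k$ define the positive definite matrix $B_k$ by

$$
\xi^TB_k\xi=(\xi_1-2\xi_3)^2+(\xi_2+\xi_3)^2+\xi_3^2.
$$

For odd $k$, interchange $\xi_1$ and $\xi_2$.

Suppose $k$ is even, $x_k=2^{-k}(1,0,1)$ and $\lambda_k=0$. Since $\epsilon_k=2^{-k-1}$, we have $I_k=\{2\}$. The unconstrained minimizer $(-2,1,-1)$ of the model satisfies that constraint strictly, so it equals $d_k$ and $\lambda_{k+1}=0$. The ratio test gives $\delta_k=2^{-k-1}$, and the feasible point $x_{k+1}=2^{-k-1}(0,1,1)$ is accepted. Odd steps are symmetric.

Hence $x_k\to0$ while $\|d_k\|=\sqrt6$. The origin is not a KKT point, because $(0,0,1)$ is not in the span of the two active gradients. The proof in [9] wrongly infers stationarity from $\delta_kd_k\to0$.

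**Example 5.3** (the wrong point enters the filter). Let $f(x)=2x$, $c_1(x)=5x-x^3$, $\sigma=0$, $B_k=1$ and $x_0=1$. Then $c_1(\pm1)=\pm4$ and $c_1'(\pm1)=2$.

At $x_k=1$ we get $d_k=-2$ and $\delta_k=1$, whether or not the constraint belongs to $I_k$. The point $-1$ is acceptable to $\{1\}$ because it has a lower objective value, and it is not entered. At $x_k=-1$ we get $d_k=2$ and $\delta_k=1$. The feasible point $1$ is accepted and entered.

The iterates therefore alternate between a nonstationary point and an infeasible point. Since $f'$ and $c_1'$ agree at these points, the usual difference of Lagrangian gradients vanishes. The cycle thus persists under the BFGS rule [9, (33)], which leaves $B_k=1$.

**Example 5.4** (the line search does not end). Let $f=0$, $c_1(x)=1-e^{-x}$, $\sigma=0$, $\beta=1/3$, $B_k=1$ and $x_0=-5$. Whenever $x_k\le-4$, we have $d_k=1-e^{x_k}\in(1/2,1)$ and $\delta_k=1$. For $0<t\le1$,

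$$
h(x_k+td_k)>e^{-x_k-1}-1>\tfrac13(e^{-x_k}-1)=\beta h_k.
$$

Since $p\equiv0$, no trial point is acceptable once $x_k$ is in the filter. If $x_0$ is there initially, the first line search never ends. Otherwise $x_1=-4-e^{-5}$ is accepted and entered, and the second line search never ends. This refutes [9, Lemma 4.2].

Each failure persists in Algorithm B if just the corresponding change is undone. Example 5.1 applies if (b) is dropped, Example 5.2 if $\underline\delta=0$, and Example 5.3 if $x_{k+1}$ is entered instead of $y$. In the latter two, (b) holds automatically because $f$ is linear. Example 5.4 applies if the second alternative in (a) is dropped.
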